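# On the Number of Spohnian Disbelief Levels in Bayesian Networks with Non-Extreme Probabilities

Claude

*Autonomous unpublished manuscript*

## Abstract

In this paper, we ask how many levels a Spohnian disbelief function can have if it is ordinally congruent with a Bayesian network. Giang and Shenoy's transformation attains the largest possible number, which for an unrestricted distribution can be the number of possible worlds. We show that if every entry of the network's tables is at least $\eta=2^{-L}$, there are at most $(L+2)^3$ levels, whatever the graph and however many variables it has. As $\eta\to0$, the maximum over all such networks is

$$\Big(1-\frac{\pi}{4}+o(1)\Big)\frac{L^3}{\log_2 L}.$$

The lower bound comes from an explicit network of binary variables with no limit on the number of parents. The same formula gives the maximum number of stable sets in Leitgeb's theory of belief for these networks. We also bound the smallest entry of a strictly positive network congruent with a given disbelief function, and the number of levels after variables are observed.

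## 1 Introduction

In [5], Giang and Shenoy study translations between probability and Spohn's calculus [14] that never reverse the order of two propositions. They were motivated by diagnosis experiments [2, 6], in which rounding the entries of a Bayesian network to powers of a small number could change the order of the faults. Their transformation $T$ avoids reversals and keeps as many levels of disbelief as possible. We determine how many levels that can be in a network. We begin by reviewing their result.

Let $\Omega$ be a finite set of worlds. A *disbelief function* $\delta$ assigns a non-negative integer to each world and has minimum $0$. For nonempty $A\subseteq\Omega$, put $\delta(A)=\min_{\omega\in A}\delta(\omega)$. The distinct values of $\delta$ are its *levels*, and $|\delta|$ denotes their number. We call $\delta$ *congruent* with a probability function $p$ if

$$\delta(A)<\delta(B)\quad\text{implies}\quad p(A)>p(B)$$

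for all nonempty $A,B$. Both principles of ordinal congruence in [5] ask for this relation.

Suppose $p$ is strictly positive, and let

$$\mu(t)=\sum_{\omega:\,p(\omega)<t}p(\omega).$$

Call $t$ a *leap* if it is the probability of some world and $0<\mu(t)<t$. Leaps correspond one-to-one to the leap indices of [5].

If $\delta$ is congruent with $p$, then each nonempty set $\{\delta>r\}$ with $r\ge0$ equals $\{p<t\}$ for a leap $t$. Indeed, take $t=\min\{p(\omega):\delta(\omega)\le r\}$, and congruence gives $p(\{\delta>r\})<t$. So $|\delta|$ is at most one more than the number of leaps. The function $T(p)$ assigns to $\omega$ the number of leaps exceeding $p(\omega)$. It is congruent with $p$ and attains this bound [5, Lemma 1 and Theorem 1].

**Example:** Take $n$ independent faults, each of probability $0.1$. The probability of a world with $j<n$ faults is a leap exactly when $\sum_{i>j}\binom ni9^{j-i}<1$. This gives the following table.

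| $n$ | Distinct world probabilities | Levels of $T(p)$ |
|---|---|---|
| 2 | 3 | 3 |
| 4 | 5 | 5 |
| 6 | 7 | 4 |
| 8 | 9 | 3 |
| $\ge 9$ | $n+1$ | 2 |

One might hope that well-chosen dependencies would let the number of levels grow with the network. We show that they cannot, as long as the entries stay away from zero.

Throughout, $\Omega$ is the set of joint values of variables $X_1,\dots,X_n$, each with finitely many values and at least two. Logarithms have base 2.

**Definition 1 ($\eta$-bounded)** *Let $0<\eta\le1/2$. A distribution $p$ is $\eta$-bounded if $p(x_i\mid x_1,\dots,x_{i-1})\ge\eta$ for all $i$ and all values. We write $L=\log(1/\eta)$. We denote by $\Lambda(\eta)$ the supremum of $|T(p)|$ over all $\eta$-bounded distributions on any number of variables.*

A Bayesian network whose entries are all at least $\eta$ is $\eta$-bounded in any topological order. Conversely, an $\eta$-bounded distribution is such a network on the complete acyclic graph. For binary variables these are the sources of Santha and Vazirani [11]. Our main results are

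$$\Lambda(\eta)\le(L+2)^3\quad\text{for all }\eta,\qquad\qquad \Lambda(\eta)\sim\Big(1-\frac\pi4\Big)\frac{L^3}{\log L}\quad\text{as }\eta\to0 .$$

Since $T$ has the most levels, the upper bounds apply to every congruent transformation.

Leaps also occur under other names. They underlie the big-stepped and lexicographic probabilities studied by Snow [13], Benferhat, Dubois and Prade [1], and Dubois and Fargier [4]. The sets $\{p\ge t\}$ with $t$ a leap, together with $\Omega$, are Leitgeb's nonempty stable sets at threshold $1/2$ [7]. Thus $|T(p)|$ also counts stable sets. Raidl and Skovgaard-Olsen [9] compare Leitgeb's theory with Spohn's, and Mierzewski [8] characterizes the revision operators that stability generates.

It is a known objection to Leitgeb's theory that nontrivial stable sets can be scarce; see Rott [10], Douven and Rott [3], and Schurz [12]. The example above is of that familiar kind. We know of no earlier bound on the number of stable sets that allows arbitrary dependence and does not grow with $n$. The elementary observation that each leap halves the remaining mass gives only $O(nL)$.

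## 2 From Bayesian Networks to Spohnian Disbelief

In this section we prove the upper bounds. Fix an $\eta$-bounded $p$, let $p_*$ be the smallest probability of a world, and put $k=\lceil L\rceil$.

We view $p$ as a tree. A *node* is an assignment to $X_1,\dots,X_i$, identified with the set of worlds extending it. Its *height* is $n-i$ and its *mass* is its probability. A node $v$ of height $h$ contains at least $2^h$ worlds, so one of them has probability at most $2^{-h}p(v)$. All of them have probability at least $\eta^hp(v)$.

**Definition 2 (Frontier)** *For $0<t\le1$, the frontier at $t$ is the set of nodes of mass less than $t$ whose parents have mass at least $t$. Its size is denoted by $N(t)$.*

The frontier nodes partition $\{p<t\}$, and each has mass at least $\eta t$. Hence $\mu(t)\ge N(t)\eta t$, and

$$N(t)<2^L\quad\text{for every leap }t. \tag{1}$$

We shall use two further observations.

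**F1** If there are $m$ disjoint nodes, each of mass at least $t$ and each containing a world of probability less than $t$, then $N(t)\ge m$. Indeed, the path from each node to such a world meets the frontier.

**F2** For $p_*<s\le1$ there is a node $v(s)$ with mass in $[\eta s,s)$ and height at least $\log(s/p_*)/L-1$. Take the frontier node at $s$ that contains a least probable world. If its height is $h$, then $p_*\ge\eta^{h+1}s$.

**Lemma 1** *If $t_1>\dots>t_m$ are leaps, then $t_1/t_m\ge2^{m-2}$. Hence an interval $[a,2^ua]$ contains at most $u+2$ leaps.*

**Proof:** We have $\mu(t_i)\ge t_{i+1}+\mu(t_{i+1})>2\mu(t_{i+1})$. For $m\ge2$, this gives $t_1>\mu(t_1)\ge2^{m-2}\mu(t_{m-1})\ge2^{m-2}t_m$. The case $m=1$ is trivial. ∎

The next lemma uses the splitting rule of Tunstall's codes [15].

**Lemma 2** *Let $d\ge1$ and $\kappa\ge0$ be integers. A node $v$ of height $h\ge\kappa d$ contains $(d+1)^\kappa$ disjoint nodes, each of height at least $h-\kappa d$ and mass at least $(\eta/d)^\kappa p(v)$.*

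**Proof:** By iteration, it suffices to treat $\kappa=1$. Start with the family $\{v\}$. While it has at most $d$ members, replace a heaviest member by its children. At most $d$ replacements occur. The family always partitions $v$, so each replaced node has mass at least $p(v)/d$. Every final member is a child of a replaced node. ∎

**Theorem 1** *Let $p$ be $\eta$-bounded and let $\delta$ be congruent with $p$. Then $|\delta|\le(L+2)^3$. If moreover $n\ge L(L+2)/\eta$, then $\delta$ is positive on fewer than $2^{L^2(L+2)}$ worlds.*

**Proof:** We first show that

$$\text{every leap }t\le\eta^{k+1}\text{ satisfies }\log(t/p_*)<(k+1)L^2. \tag{2}$$

Suppose not, and put $s=t\eta^{-(k+1)}\le1$. By F2, the node $v(s)$ has mass at least $t\eta^{-k}$ and height at least $(k+1)L+k$. Lemma 2, with $d=1$ and $\kappa=k$, gives $2^k$ disjoint nodes with masses in $[t,s)$ and heights at least $(k+1)L$. Each contains a world of probability less than $2^{-(k+1)L}s=t$. By F1, $N(t)\ge2^k$, contradicting (1).

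Thus every leap lies in $[\eta^{k+1},1]$ or in $[p_*,2^{(k+1)L^2}p_*]$. By Lemma 1,

$$|\delta|\le(k+1)L+(k+1)L^2+5\le L(L+1)(L+2)+5\le(L+2)^3.$$

If $n\ge L(L+2)/\eta$, every world has probability at most $(1-\eta)^n\le2^{-\eta n}\le\eta^{k+1}$. So (2) applies to every leap. The set $\{\delta>0\}$, if nonempty, is $\{p<t\}$ for a leap $t$. Its size is at most $\mu(t)/p_*<t/p_*<2^{L^2(L+2)}$. ∎

In a network this large, therefore, an assignment that leaves at least $L^2(L+2)$ variables unspecified is never disbelieved.

We now turn to the exact asymptotics. For large $L$ put

$$R=\frac{L^2}{\log L},\qquad\qquad \sigma(\xi)=\sqrt{2\xi-\xi^2}\quad(0\le\xi\le1).$$

The graph of $\sigma$ is a quarter circle, so $\int_0^1(1-\sigma)=1-\pi/4$. Expanding both sides verifies the identity

$$\int_\xi^z(1-a)\,da=z\,(1-\sigma(\xi))-\tfrac12\,(z-\sigma(\xi))^2. \tag{3}$$

Below, $\varepsilon>0$ is fixed and $L\to\infty$. Error terms may depend on $\varepsilon$, but are uniform in everything else. Note that $L=o(R)$.

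The argument balances two effects. A large frontier makes leaps sparse (Lemma 3). The frontier must keep growing until there is a long interval without leaps (Lemma 5). Identity (3) identifies the best compromise.

**Lemma 3** *If $t$ is a leap, then $[\eta t,t]$ contains at most $L-\log N(t)+\log(L+2)+4$ leaps.*

**Proof:** Let these leaps be $t=t_1>\dots>t_m$, and put $t_{m+1}=\eta t$. By Lemma 1, $m\le L+2$. For some $i\le m$, at least $N(t)/m$ nodes of the frontier at $t$ have masses in $[t_{i+1},t_i)$. Hence

$$t_i>\mu(t_i)\ge t_{i+1}N(t)/m.$$

Lemma 1 gives $t_1/t_i\ge2^{i-2}$ and $t_{i+1}/t_{m+1}\ge2^{m-i-2}$, the latter being trivial when $i=m$. Multiplying the three ratios yields $2^L\ge2^{m-4}N(t)/m$. ∎

**Lemma 4** *Let $t$ be a leap and $g\ge0$. A node of mass at most $2^gt$ and height $h>g+k$ contains a node of height $h-k$ and mass less than $t$.*

**Proof:** There are at least $2^k$ descendants of height $h-k$. Each contains a world of probability at most $2^{-(h-k)}2^gt<t$. If all had mass at least $t$, then F1 would contradict (1). ∎

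**Lemma 5** *Let $\xi\ge\varepsilon$ and $1\ge s_0>s_1>\dots>s_j=t$, where $j\ge1$ and $s_1,\dots,s_j$ are leaps. Suppose that*

*(i) $\log(s_{i-1}/s_i)\le\xi R$ for $1\le i\le j$;*

*(ii) $\log(s_0/p_*)\ge(\xi+\varepsilon)LR$;*

*(iii) $\log(s_0/t)=zR$ with $z\le3$.*

*Then $\log N(t)\ge(z-o(1))L$.*

**Proof:** If $zR<L$, then $z=o(1)$ and the claim follows from $N(t)\ge1$. So assume $zR\ge L$.

Delete intermediate terms $s_i$ for as long as (i) can be maintained. Afterwards, any two successive steps together have logarithmic length greater than $\varepsilon R$. Thus we may assume $j\le6/\varepsilon+1$.

Put

$$d=\Big\lfloor\frac{L}{\log L}\Big\rfloor,\qquad \kappa=\Big\lfloor\frac{zR-L}{L+\log d}\Big\rfloor .$$

Then $\kappa d\le3R/\log L=o(R)$ and $\kappa\log(d+1)\ge(z-o(1))L$. By F2 and (ii), the node $v(s_0)$ has height at least $(\xi+\varepsilon)R-1$. By Lemma 2, it contains $(d+1)^\kappa$ disjoint nodes of height at least $(\xi+\varepsilon)R-o(R)$. Their masses are less than $s_0$ and at least $\eta s_0(\eta/d)^\kappa\ge t$.

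Starting from any one of these nodes, apply Lemma 4 with $g=\xi R$ to the leaps $s_1,\dots,s_j$ in turn. The mass hypothesis holds at each step by (i). The total loss of height is $jk=o(R)$, so for large $L$ the height stays above $\xi R+k$. We end at a descendant of mass less than $t$. Now F1 gives $N(t)\ge(d+1)^\kappa$. ∎

**Theorem 2** *As $\eta\to0$, $\ \Lambda(\eta)\le(1-\pi/4+o(1))\,L^3/\log L$.*

**Proof:** Let $1/\varepsilon$ be an integer that is at least 4, and write $x(t)=\log(t/p_*)/(LR)$. Set aside the leaps with $t>2^{-2R}$ or $x(t)<2\varepsilon$. By Lemma 1, there are at most $2\varepsilon LR+2R+4$ of them.

No remaining leap has $x(t)\ge1+2\varepsilon$. Otherwise Lemma 5, with $\xi=z=1+\varepsilon$, $j=1$ and $s_0=2^{\xi R}t$, would contradict (1). So the remaining leaps fall into the *bands*

$$\xi+\varepsilon\le x(t)<\xi+2\varepsilon,\qquad \xi=\varepsilon,2\varepsilon,\dots,1 .$$

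Fix a band and list its leaps in decreasing order. Cut the list into *runs* wherever the ratio of successive leaps exceeds $2^{\xi R}$.

*One run.* Let the run start at $t_0$ and end at $2^{-yR}t_0$. Consider a leap $t=2^{-aR}t_0$ of the run with $\xi+a\le3$. Apply Lemma 5 to $s_0=2^{\xi R}t_0\le1$, followed by the leaps of the run down to $t$. This gives

$$\log N(t)\ge(\xi+a-o(1))L. \tag{4}$$

By (1), it follows that $\xi+a\le1+o(1)$. Along the run, $a$ starts at $0$ and increases in steps of at most 1. By induction, (4) therefore holds throughout the run, and $\xi+y\le1+o(1)$.

Cover the run by the windows $[\eta^{i+1}t_0,\eta^it_0]$, $0\le i\le yR/L$. If window $i$ meets the run, apply Lemma 3 and (4) to the largest leap of the run in that window. This shows that the window contains at most $(1-\xi-iL/R+o(1))L$ leaps of the run. The bound also holds for the other windows, because $\xi+iL/R\le1+o(1)$. Summing over the $O(R/L)$ windows and using (3), the number of leaps in the run is at most

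$$R\int_\xi^{\xi+y}(1-a)\,da+o(R)\ \le\ R\,(\xi+y)(1-\sigma(\xi))+o(R).$$

*One band.* The band has logarithmic length $\varepsilon LR$, and successive runs are more than $\xi R$ apart. Hence there are at most $L+1$ runs, and their values of $\xi+y$ sum to at most $\varepsilon L+1$. So the band contains at most $\varepsilon LR(1-\sigma(\xi))+o(LR)$ leaps.

*All bands.* Since $1-\sigma$ is decreasing, $\sum_\xi\varepsilon(1-\sigma(\xi))\le\int_0^1(1-\sigma)=1-\pi/4$. The total number of leaps is thus at most $(1-\pi/4+2\varepsilon+o(1))LR$. Finally, let $\varepsilon\to0$. ∎

## 3 From Spohnian Disbelief to Bayesian Networks

In this section we build networks that attain the bound of Theorem 2. This also determines how extreme a network's entries must be if it is to carry a prescribed number of levels.

The construction works in phases. Within a phase, the variables are independent rare faults. The number of ways to have $j$ faults grows with $j$, and eventually leaves little room for leaps. We then replace the remaining variables by fair coins on all branches but one, and begin a new phase on that branch.

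Fix $0<\varepsilon<1$ and let $L$ be large. Put $n=H_0=\lfloor R\rfloor$. As long as $H_r\ge\varepsilon R$, define

$$\xi_r=H_r/R,\qquad J_r=\lfloor\sigma(\xi_r)R/L\rfloor,\qquad H_{r+1}=H_r-J_r .$$

Let $r^*$ be the first index with $H_{r^*}<\varepsilon R$. For $r<r^*$ we have $\varepsilon\le\xi_r\le\sigma(\xi_r)\le1$, so $\varepsilon R/L-1\le J_r\le R/L$. Consequently $r^*=O(L)$ and $1\le J_r\le H_r-2$. Also $(1-\eta)^n\ge1/2$.

All variables are binary. Let $v_r$ be the node of height $H_r$ at which all assigned variables equal 1.

**Definition 3 (Distribution $p_0$)** *On reaching $v_r$ with $r<r^*$, draw the following variables independently, each equal to 1 with probability $\eta$, until $J_r$ ones have appeared or no variable is left. If the first $J_r$ draws are all ones, we have reached $v_{r+1}$. Otherwise, all variables after the $J_r$-th one are fair coins. All variables after $v_{r^*}$ are also fair coins.*

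The mass of $v_r$ is $M_r=\eta^{n-H_r}$. Call a pair of integers $(r,j)$ *admissible* if $0\le r<r^*$ and $H_r/L\le j<J_r$. For such a pair, put $\beta=M_r\eta^j$. Let $E$ be the set of worlds in $v_r$ with more than $j$ ones among their last $H_r$ variables.

**Lemma 6** *For an admissible pair, $p_0(E)\le\beta\eta\,(eL)^{j+1}$, and $p_0(\omega)\ge\beta/2$ for every $\omega\notin E$.*

**Proof:** Since $j+1\le J_r$, the draws after $v_r$ have probability $\eta$ of being 1 until the $(j+1)$-st one appears. Hence

$$p_0(E)\le M_r\binom{H_r}{j+1}\eta^{j+1}\le\beta\eta\Big(\frac{eH_r}{j+1}\Big)^{j+1}\le\beta\eta\,(eL)^{j+1}.$$

Now let $\omega\notin E$. Let $i$ be the largest index with $\omega\in v_i$, and let $j'$ be the number of ones among the last $H_i$ variables of $\omega$. Since $v_{r+1}\subseteq E$, either $i<r$, or $i=r$ and $j'\le j$.

If $j'<J_i$, then $p_0(\omega)\ge M_i\eta^{j'}/2\ge\beta/2$.

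If $j'\ge J_i$, then $i<r$. Because $\omega\notin v_{i+1}$, at most $H_{i+1}-1$ of its variables are fair coins. Therefore

$$p_0(\omega)\ge M_{i+1}2^{-H_{i+1}}\ge M_r2^{-H_r}\ge\beta .$$

The middle inequality holds because $M_r2^{-H_r}=2^{-n}(2\eta)^{n-H_r}$ is non-increasing in $r$. The last holds because $H_r\le jL$. ∎

Lemma 6 provides a gap between $E$ and its complement. We fill the gap with leaps by changing only the table of the last variable.

For an admissible pair, consider the nodes of height 1 in $v_r$ with exactly $j$ ones after $v_r$. There are $\binom{H_r-1}{j}\ge H_r-1>L$ of them. They all have the same mass $w$, and $\beta/2\le w\le\beta$. They are disjoint from $v_{r+1}$, so different pairs give different nodes.

**Definition 4 (Distribution $p_1$)** *For each admissible pair, let*

$$\alpha=\lfloor L-(j+1)\log(eL)\rfloor-2 .$$

*For each integer $a$ with $2\le a\le\alpha$, choose a different one of the nodes just described, and change the conditional probability of $X_n=1$ at that node to $2^{-a}$. The resulting worlds of probability $w2^{-a}$ are the special worlds of the pair. All other conditional probabilities are those of $p_0$.*

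Since $\eta\le2^{-a}\le1/4$, the distribution $p_1$ is $\eta$-bounded.

**Lemma 7** *The probabilities of the special worlds are distinct leaps of $p_1$.*

**Proof:** Order the admissible pairs lexicographically. From one pair to the next, $\beta=\eta^{n-H_r+j}$ shrinks by a factor of at least $1/\eta$. Fix a pair with $\alpha\ge2$.

Nodes changed for later pairs lie inside $E$, and their masses are unchanged. Nodes changed for earlier pairs are disjoint from $E$. They have mass at least $\beta/(2\eta)$, so their worlds still have probability at least $\beta/2$. At a node changed for the present pair, the special world is in $E$, and the other world has probability at least $3w/4$. Together with Lemma 6, this shows that every world outside $E$ has probability at least $w/2$.

Let $E'$ be $E$ without the special worlds of the present pair. It contains $v_{r+1}$, so by Lemma 6,

$$0<p_1(E')\le p_0(E)\le2w\,2^{-L}(eL)^{j+1}\le w2^{-\alpha-1}.$$

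For $t=w2^{-a}$ with $2\le a\le\alpha$, we obtain

$$0<\mu(t)=w(2^{-a}-2^{-\alpha})+p_1(E')<t .$$

So $t$ is a leap. Since $\alpha\le L-2$, it lies in $(\eta\beta,\beta)$. These intervals are disjoint for different pairs. ∎

**Theorem 3** *As $\eta\to0$,*

$$\Lambda(\eta)=\Big(1-\frac\pi4+o(1)\Big)\frac{L^3}{\log L}.$$

*This asymptotic value is attained on $\lfloor L^2/\log L\rfloor$ binary variables.*

**Proof:** The upper bound is Theorem 2. For the lower bound, we count the special worlds. Since $j\le R/L=L/\log L$, an admissible pair has at least

$$L-(j+1)\log(eL)-4=(1-jL/R-o(1))L$$

of them. For fixed $r$, the values $jL/R$ run from $\xi_r$ to $\sigma(\xi_r)$ in steps of $L/R$, up to $O(1)$ steps at the ends. By (3), phase $r$ therefore contributes at least

$$R\int_{\xi_r}^{\sigma(\xi_r)}(1-a)\,da-o(R)=R\,\sigma(\xi_r)(1-\sigma(\xi_r))-o(R).$$

Now $R\,\sigma(\xi_r)\ge LJ_r=LR(\xi_r-\xi_{r+1})$, where we put $\xi_{r^*}=H_{r^*}/R$. There are $O(L)$ phases, so the number of leaps is at least

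$$LR\sum_{r<r^*}(\xi_r-\xi_{r+1})(1-\sigma(\xi_r))-o(LR).$$

The sum is a Riemann sum of mesh at most $1/L$. It converges to $\int_\varepsilon^1(1-\sigma)\ge1-\pi/4-\varepsilon$. Let $\varepsilon\to0$. ∎

**Corollary 1** *If $\delta$ has $m$ levels, then every strictly positive Bayesian network congruent with $\delta$ has an entry at most $2^{\,2-m^{1/3}}$. Moreover, let $\eta_m$ be the supremum of the smallest entry, over all networks congruent with some disbelief function having $m$ levels. Then, as $m\to\infty$,*

$$\log\frac1{\eta_m}=(1+o(1))\left(\frac{4\,m\log m}{3(4-\pi)}\right)^{1/3}.$$

**Proof:** The first statement is Theorem 1, with $\eta$ the smallest entry.

For the second, note that $\min\{T(p),m-1\}$ is congruent with $p$. Hence an $\eta$-bounded distribution congruent with an $m$-level function exists exactly when $\Lambda(\eta)\ge m$. If $L$ is a constant $\theta$ times the displayed cube root, Theorem 3 gives $\Lambda(\eta)=(\theta^3+o(1))m$. Since $\Lambda$ is non-increasing in $\eta$, the claim follows. ∎

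The first statement applies to every congruent transformation from disbelief to strictly positive probability, including the transformation $S$ of [5]. It holds whichever graph is used to store the result.

## 4 Levels and Belief Revision

In diagnosis, one ranks the values of some variables after observing others. The number of levels remains bounded in this setting. If each variable has a bounded number of children, the bound is quadratic in $L$ and does not depend on the number of observations.

**Theorem 4** *Let $p$ be a Bayesian network with all entries at least $\eta$. Let $q$ be the posterior distribution of a nonempty set $Y$ of variables, given the values of $b\ge0$ other variables.*

*(i) We have $|T(q)|\le((b+1)L+2)^3$.*

*(ii) If each variable has at most $c$ children, then $|T(q)|\le2K(K+1)+5$, where $K=(c+1)L$.*

**Proof:** (i) Take a topological order. Fix $X_i\in Y$, and fix values of all earlier variables that agree with the observations. Given these values, the probability that $X_i=x_i$ and that all later observed variables take their observed values is at least $\eta^{b+1}$. So $X_i=x_i$ still has probability at least $\eta^{b+1}$ after conditioning on the later observations. Averaging over the earlier unobserved variables outside $Y$ shows that $q$ is $\eta^{b+1}$-bounded. Now apply Theorem 1.

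(ii) Changing one variable changes at most $c+1$ factors of $p$, so it changes $p$ by a factor of at most $2^K$. This property survives conditioning on variables and summing them out. Hence $q$ has it too.

Put $\ell=\lceil K\rceil$. We claim that no leap $t$ of $q$ satisfies

$$2^{\ell K}\min q<t\le2^{-\ell K}\max q .$$

If $|Y|\le\ell$, this range is empty. Otherwise, suppose $t$ is such a leap, and fix any assignment to the first $\ell$ variables of $Y$. Substitute it into a least probable and a most probable configuration. The results have probability less than $t$ and at least $t$, respectively. Pass from one to the other by changing the remaining variables one at a time. Along the way there is a configuration with probability in $[2^{-K}t,t)$.

There are at least $2^\ell$ assignments to the first $\ell$ variables, and they give different configurations. Thus $\mu(t)\ge2^{\ell-K}t\ge t$, a contradiction. All leaps therefore lie in two intervals of logarithmic length $\ell K$. By Lemma 1, $|T(q)|\le2(\ell K+2)+1\le2K(K+1)+5$. ∎

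The lower bound on the entries cannot be replaced by a lower bound on the nonzero entries.

**Example:** Let $X_1=1$ with probability $1/3$. Let $X_{i+1}=1$ with probability $1/3$ if $X_i=1$, and with probability $0$ otherwise. The worlds of positive probability have probabilities $2/3,\,2/9,\dots,2/3^n$ and $1/3^n$. Each exceeds the sum of those after it, so there is a congruent disbelief function with $n+1$ levels.

## 5 Summary and Conclusion

Giang and Shenoy found the congruent transformation with the most levels. We have determined asymptotically how many levels it can produce on Bayesian networks with entries at least $\eta=2^{-L}$. The maximum is $(1-\pi/4+o(1))L^3/\log L$. About $L^2/\log L$ binary variables suffice to reach it, and further variables or larger domains do not improve the leading term. For fixed $\eta$, every congruent disbelief function of a sufficiently large network is zero outside a bounded number of worlds.

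To obtain a number of levels that grows with the network, one must therefore allow entries that vanish or tend to zero, or else weaken ordinal congruence.

Our extremal networks are dense, and Theorem 4 shows that a bounded number of children per variable permits only $O(L^2)$ levels. We do not know whether that quadratic bound is attained. We have also not determined the maximum when only the number of parents is bounded.
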